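# Consistent Robins–Wang variance estimation for chained equations and predictive mean matching with any number of imputations

Claude

*Autonomous unpublished manuscript*

## Abstract

Rubin's rules can misstate the variance of a multiple imputation (MI) estimator when the imputation and analysis procedures are uncongenial. Yu, D'Agostino McGowan and Williamson recently adapted the variance estimator of Robins and Wang (RW) to chained equations and to predictive mean matching (PMM). Their parametric result requires the number of imputations $m$ to diverge, and its conditions are verified only for sequential fits. They leave consistency for PMM open.

We prove asymptotic normality and construct a consistent variance estimator for every fixed $m\ge1$. The result covers any fixed number of iterations of parametric chained equations, with arbitrary missingness patterns and with models that may be misspecified and incompatible. It also covers any number of variables imputed by PMM on fully observed predictors, with fitted matching coefficients and donor pools of fixed size. The estimator propagates scores backward through the iterations and centers each recipient's score before crediting it to a donor. We show that both earlier estimators can be wrong by an arbitrarily large factor in correctly specified normal models.

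## 1 Introduction

Multiple imputation replaces missing values several times and averages the completed-data estimates. The variance is usually estimated by Rubin's rules (Rubin, 1987), whose justification requires congeniality of the imputation and analysis procedures (Meng, 1994). For imputation from a parametric model, Wang and Robins (1998) developed large-sample theory with a fixed number of imputations. Robins and Wang (2000) gave a sandwich estimator that remains consistent under uncongeniality and misspecification.

Two common procedures need more than this theory. The first is multiple imputation by chained equations (MICE; van Buuren and Groothuis-Oudshoorn, 2011), in which each conditional model is fitted to values imputed by the others. Liu et al. (2014) studied its stationary distribution, and Zou and Näf (2026) its convergence at the population level. Robinson and Lall (2026) apply the RW formula to MICE, but present this as an assumed extension.

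The second is PMM, which copies observed values and is discontinuous in the matching coefficients. Yang and Kim (2020) obtained a limit law and a variance estimator for a mean after single imputation from the nearest donor, under a correct mean model. They treat the fitted coefficients by the likelihood-based method of Andreou and Werker (2012) and Abadie and Imbens (2016), which discretizes the estimator. The bootstrap is an alternative for smooth imputation procedures (Bartlett and Hughes, 2020), but it can fail for matching (Abadie and Imbens, 2008).

The closest work is that of Yu, D'Agostino McGowan and Williamson (2026), hereafter YDW. They proposed two estimators, RW-MICE and RW-PMM. They showed that RW-MICE is consistent as $m\to\infty$ if its components estimate the required influence function and derivative. They verified this for the validation design of Giganti and Shepherd (2020), where no model is fitted to imputed predictors. For PMM they derived a limit for one recipient with known matching coefficients. They identify general MICE specifications, small $m$, fitted PMM models and several PMM variables as unresolved.

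Theorem 1 treats these four cases together. It gives the asymptotic variance explicitly and a consistent estimator of it, without changing the imputations or the point estimate. Propositions 1 and 2 show that a new estimator is needed, because RW-MICE and RW-PMM are inconsistent in general.

Several ingredients are known. The score cross-moment is due to RW, and summing scores by donor follows YDW. The backward recursion solves a stacked system of estimating equations (Newey, 1984) in the manner of reverse-mode differentiation (Schulman et al., 2015). The spacing factor $1/(2k)$ appears in Abadie and Imbens (2006). The proofs adapt the normal approximation of Chatterjee (2008) and use local Poisson limits as in Penrose and Yukich (2003).

Section 2 describes the imputation procedure and the earlier estimators. Section 3 gives the new estimator and the main theorem, and Section 4 summarizes the computation. Section 5 contains three examples, and Section 6 discusses limitations. Proofs are in the Appendix.

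## 2 Estimation with imputed data

### 2.1 Data structure and notation

The records $O_1,\dots,O_n$ are independent and identically distributed, and each includes its missingness pattern. We do not assume that data are missing at random. Write $P_n$ for the average over records and $v^{\otimes2}=vv^\top$. The chains $p=1,\dots,m$ independently follow the same schedule. It has two parts, either of which may be empty.

**Donor steps.** Steps $r=1,\dots,R$ fill in distinct variables $Y_r$. Let $\delta_r$ indicate that $Y_r$ is observed, with $0<P(\delta_r=1)<1$. Records with $\delta_r=1$ are donors and the others are recipients. In chain $p$, recipient $i$ copies the value of a donor $J_{ir}^{(p)}$. There are two kinds of donor step.

- At a *sampling step*, the donor is uniform over all donors. This is how `mice` initializes its chains. We set $a_r=t_r^{(p)}=0$ and $k_r=\infty$.
- At a *PMM step*, $\hat\theta_r$ is the least-squares coefficient of $Y_r$ on a fully observed vector $x_r$ that includes an intercept, and $\theta_r^{(p)}$ is a draw around it. Donors have predictions $a_{rj}=x_{rj}^\top\hat\theta_r$ and recipients have targets $t_{ri}^{(p)}=x_{ri}^\top\theta_r^{(p)}$. The donor is uniform over the $k_r$ donors whose predictions are nearest the target.

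**Parametric steps.** Let $Z_{0}^{(p)}$ denote a record, with its missingness pattern, after the donor steps. Step $s=1,\dots,S$ obtains $\hat\psi_s^{(p)}$ by solving
$$
P_n\,g_s(Z_{s-1}^{(p)};\psi)=0
$$
and draws $\psi_s^{(p)}$ around it. It then redraws the missing values of one variable, independently across records, from a density $q_s(\cdot\mid Z_{s-1}^{(p)};\psi_s^{(p)})$. The result is $Z_s^{(p)}$.

The function $g_s$ includes the indicator that the response is observed. Predictors may have been imputed, and each iteration of MICE contributes its own steps.

A `mice` run with normal and logistic models consists of sampling steps followed by parametric steps. The PMM procedure that YDW use for the validation design is equivalent to one PMM step and one logistic step, since only its last iteration affects the output.

### 2.2 Point estimation and its limit

We treat the analysis as step $S+1$, with $g_{S+1}=U$ and $\psi_{S+1}=\beta$. Thus $P_nU(Z_S^{(p)};\hat\beta^{(p)})=0$, and the pooled estimate is $\hat\beta=m^{-1}\sum_p\hat\beta^{(p)}$.

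Let $\vartheta$ collect the donors' coefficients $\theta_r$, the recipients' coefficients $\theta_r^{(p)}$, and the $\psi_s^{(p)}$ for $s\le S$. Let $\nu_r(\cdot\mid t,\theta)$ be the law of $Y_r$ given $\delta_r=1$ and $x_r^\top\theta=t$. At a sampling step, $\nu_r$ is the law of $Y_r$ given $\delta_r=1$.

The *population chain* $P_\vartheta$ draws one record $O$. It then draws the donated values $y_r^{(p)}\sim\nu_r(\cdot\mid t_r^{(p)},\theta_r)$ independently and applies the parametric steps with parameters $\vartheta$. We generate parametric draws from independent seeds $e$, such as standard normal or uniform variables. Every $Z_s^{(p)}$ is then a function of $(\vartheta,O,e,y)$.

Let $\theta_r^*$ be the population least-squares coefficient. Define $\psi_1^*,\dots,\psi_{S+1}^*=\beta^*$ successively by $E\,g_s(Z_{s-1}^{(p)};\psi_s^*)=0$, with earlier parameters at their starred values. This defines $\vartheta^*$. Population quantities are evaluated under $P_{\vartheta^*}$ unless a subscript says otherwise. As in YDW, inference concerns $\beta^*$, which can differ from the complete-data parameter.

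### 2.3 The RW-MICE and RW-PMM estimators

RW-MICE uses only the final iteration. Let $d^{(p)}$ stack the influence contributions of the conditional fits, computed as if the predictors were observed. Let $\hat\kappa$ be the average product of the analysis score with the scores of the imputed values, and $\hat\tau$ the negative average derivative of $U$. With bars denoting averages over $p$, the estimator is $n^{-1}\hat\tau^{-1}\hat\Delta\hat\tau^{-\top}$, where
$$
\hat\Delta=P_n(\bar U+\hat\kappa\bar d)^{\otimes2}+\frac1m\sum_pP_n\{\hat\kappa(d^{(p)}-\bar d)\}^{\otimes2}.\tag{1}
$$
RW-PMM has the same form. Each recipient's score is first transferred to its donor, and $\hat\kappa$ is obtained from smoothed donor probabilities.

## 3 Consistent RW variance estimation with multiply imputed data

### 3.1 Chained conditional imputation models

An error in one conditional fit changes the imputed values, and through them the later fits. To follow this effect, write
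$$
g_s^{(p)}=g_s(Z_{s-1}^{(p)};\psi_s^*),\qquad H_s=-E\,\partial g_s(Z_{s-1}^{(p)};\psi_s^*)/\partial\psi^\top .
$$
Let $S_{\mathrm{mis},s}^{(p)}=\partial\log q_s/\partial\psi$ be the score of the value drawn at step $s$, evaluated at the parameter and predictors used to draw it. It is zero if nothing is drawn.

Set $A_{S+1}=H_{S+1}^{-1}$ and, for $s=S,\dots,1$,
$$
\kappa_s=E\Big\{\Big(\sum_{\ell>s}A_\ell\, g_\ell^{(p)}\Big)S_{\mathrm{mis},s}^{(p)\top}\Big\},\qquad A_s=\kappa_sH_s^{-1}.\tag{2}
$$
The score of a record in chain $p$ is $\eta^{(p)}=\sum_{s=1}^{S+1}A_sg_s^{(p)}$. We obtain $\hat H_s,\hat\kappa_s,\hat A_s,\hat\eta^{(p)}$ by evaluating $g_s$ at $\hat\psi_s^{(p)}$ and replacing expectations by averages over records and chains.

### 3.2 Predictive mean matching and donor reuse

**Matching coefficients.** Hold the $A_s$ fixed. Let $\gamma_r$ be the derivative of $E_\vartheta\eta^{(p)}$ at $\vartheta^*$ when $\theta_r$ and $\theta_r^{(p)}$ move together. Let $\lambda_r$ be the derivative when only $\theta_r^{(p)}$ moves. Define
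$$
d_r=\{E(\delta_rx_rx_r^\top)\}^{-1}\delta_rx_r(Y_r-x_r^\top\theta_r^*),\qquad
\xi=\frac1m\sum_p\eta^{(p)}+\sum_{r\ \mathrm{PMM}}\gamma_rd_r .\tag{3}
$$

We estimate $\gamma_r$ and $\lambda_r$ by difference quotients of $m^{-1}\sum_pP_n\hat\eta^{(p)}$. For each coordinate, move the relevant coefficients by $n^{-1/4}$, match again, and repeat the parametric draws. The seeds, the other parameter draws, the $\hat\psi_s^{(p)}$ and the $\hat A_s$ stay fixed. Substituting estimates in (3) gives $\hat\xi_i$.

**The contribution of a donor.** Define
$$
w_r(a)=\frac{P(\delta_r=0\mid a_r=a)}{P(\delta_r=1\mid a_r=a)},\qquad
G_r(a,y)=\sum_pE(\xi\mid\delta_r=0,\ a_r=a,\ y_r^{(p)}=y),
$$
where now $a_r=x_r^\top\theta_r^*$ at a PMM step. The mean effect of a donor's value on its recipients is
$$
b_r=\delta_r\,w_r(a_r)\Big\{G_r(a_r,Y_r)-\int G_r(a_r,y)\,\nu_r(dy\mid a_r,\theta_r^*)\Big\}.
$$
Put
$$
\Omega(\xi)=\operatorname{Var}\Big(\xi+\sum_rb_r\Big)+\sum_r\frac{1}{2k_r}E\,b_r^{\otimes2}.\tag{4}
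$$
The last term comes from the uneven spacing of donor predictions. It does not vanish as $m$ grows.

**Centered donor sums.** We can estimate (4) without estimating $w_r$, $G_r$ or $\nu_r$. For each recipient $i$, step $r$ and chain $p$, select a *replacement donor*. At a sampling step this is a fresh uniform donor. At a PMM step it is a fresh PMM donor for the target $t_{ri}^{(p)}+n^{-1/2}\upsilon$, where $\upsilon$ is uniform on $(-1,1)$ and independent for each $(i,r,p)$.

Recompute $\hat\xi_i$ with this one donated value replaced, keeping all parameters and seeds. Let $D_{ir}^{(p)}$ be the original $\hat\xi_i$ minus the recomputed value. Define
$$
B_j=\sum_{(i,r,p):\,J_{ir}^{(p)}=j}D_{ir}^{(p)},\qquad
\hat\Omega(\hat\xi)=\frac1n\sum_j(\hat\xi_j+B_j)^{\otimes2}-\frac1n\sum_{i,r,p}\big(D_{ir}^{(p)}\big)^{\otimes2}.\tag{5}
$$
Each recipient keeps its own score, and only the part attributable to the donor is credited to that donor. Summing over $r$ inside $B_j$ accounts for reuse across variables.

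### 3.3 Main result

The first two conditions concern all schedules.

**(A1)** $O$ and $e$ have moments of all orders, and the $H_s$ and $E(\delta_rx_rx_r^\top)$ are nonsingular. Near the limiting parameters, $g_s(Z_{s-1}^{(p)};\psi)$, its first two $\psi$-derivatives and $S_{\mathrm{mis},s}^{(p)}$ are bounded by a polynomial in $|O|+|e|+|y|$. They are continuous in $(\vartheta,O,e,y)$ at $\vartheta^*$ and $P_{\vartheta^*}$-almost every $(O,e,y)$. If an estimating equation has several roots, the one nearest its limit is used.

**(A2)** The means $E_\vartheta g_\ell^{(p)}$ are continuously differentiable near $\vartheta^*$. For $s<\ell$, their derivative in $\psi_s^{(p)}$ at $\vartheta^*$ is $E(g_\ell^{(p)}S_{\mathrm{mis},s}^{(p)\top})$. Given the past, the laws of $\sqrt n(\psi_s^{(p)}-\hat\psi_s^{(p)})$ and $\sqrt n(\theta_r^{(p)}-\hat\theta_r)$ are within $o_p(1)$ in total variation of $N(0,Q_s)$ and $N(0,\Sigma_r)$. These covariances are positive definite and have consistent estimates $\hat Q_s,\hat\Sigma_r$.

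The other two conditions concern PMM steps only. Bounds are uniform for coefficients near their limits, and $C_q$ denotes a constant.

**(A3)** Each PMM step satisfies the following.

(a) For $z=0,1$, the measure $P(\delta_r=z,\ x_r^\top\theta\in dt,\ O\in\cdot)/dt$ exists and is weakly continuous in $(t,\theta)$. Write $f_{z,\theta}(t)$ for its total mass. We have $f_{1,\theta}>0$. For each $q\ge1$, the integral
$$
\int(f_{0,\theta'}+f_{1,\theta'})^q\,f_{1,\theta}^{1-q}\,dt
$$
is bounded for $\theta,\theta'$ in a neighborhood of $\theta_r^*$, which may depend on $q$.

(b) For each $q$, let $\|\nu\|_q=\int(1+|y|)^q\,|\nu|(dy)$. Then $\|\nu_r(\cdot\mid t,\theta)\|_q\le C_q(1+|t|)^{C_q}$ and
$$
\|\nu_r(\cdot\mid t,\theta)-\nu_r(\cdot\mid t',\theta)\|_q\le C_q|t-t'|(1+|t|+|t'|)^{C_q}.
$$

(c) For any other PMM step $r'$, the conditional density of $x_{r'}^\top\theta_{r'}$ given $x_r^\top\theta_r$ is bounded.

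**(A4)** Given $\delta_r=1$ and the rest of $O$, each PMM variable $Y_r$ has an absolutely continuous density whose Fisher information for location has finite mean. Let $\Delta_\epsilon$ be the largest change in $g_s^{(p)}$, its $\psi$-derivative or $S_{\mathrm{mis},s}^{(p)}$, over all $s$, when the observed and donated values of the PMM variables move by at most $\epsilon$ with $(\vartheta,e)$ fixed. Then $E_\vartheta\Delta_\epsilon\le C\epsilon$ for $\epsilon\le1$.

**Theorem 1.** *Fix the schedule, the pool sizes and $m\ge1$. Under (A1)–(A4),*
$$
\sqrt n(\hat\beta-\beta^*)\ \to_d\ N(0,V_m),\qquad
V_m=\Omega(\xi)+\frac1m\Big(\sum_{s=1}^S\kappa_sQ_s\kappa_s^\top+\sum_{r\ \mathrm{PMM}}\lambda_r\Sigma_r\lambda_r^\top\Big).
$$
*Moreover, $n\hat\Gamma\to_pV_m$, where*
$$
\hat\Gamma=\frac1n\Big\{\hat\Omega(\hat\xi)+\frac1m\Big(\sum_{s=1}^S\hat\kappa_s\hat Q_s\hat\kappa_s^\top+\sum_{r\ \mathrm{PMM}}\hat\lambda_r\hat\Sigma_r\hat\lambda_r^\top\Big)\Big\}.\tag{6}
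$$
*Hence Wald intervals based on $\hat\Gamma$ have asymptotically nominal coverage for every linear function of $\beta^*$ with positive limiting variance.*

No model needs to be correct, the conditionals need not be compatible, and the chains need not have converged. If there are no donor steps and all imputation models are fitted to observed values only, then $\kappa_s$ involves only the analysis score. In that case $V_m$ reduces to the fixed-$m$ variance in YDW's appendix.

Conditions (A1) and (A2) hold for normal and logistic regressions with linear predictors and the usual posterior draws, provided that the data have all moments and the limiting fits exist and are nondegenerate. There $\hat Q_s$ is a continuous function of $(\hat\psi_s^{(p)},\hat H_s)$, whose convergence follows from the proof applied to the preceding steps.

Condition (A3a) is an overlap condition. Conditions (A3) and (A4) hold, for example, when the matching predictors and PMM variables are jointly normal with nonzero, nonproportional slope vectors, the other variables follow normal or logistic regressions on them, and data are missing completely at random. Condition (A4) allows logistic draws and eligibility indicators such as $1\{Y_r>c_0\}$, since each changes with probability $O(\epsilon)$.

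## 4 Implementation

> **Algorithm 1: Variance estimation for chained and PMM imputation**
>
> **Step 1 (Record).** Run the imputations and analyses. Save the donors, seeds, fits and parameter draws from every step.
>
> **Step 2 (Propagate).** Compute $\hat\kappa_s$ and $\hat A_s$ by one backward pass through (2).
>
> **Step 3 (Differentiate).** For each PMM step, compute $\hat\gamma_r$ and $\hat\lambda_r$. Form $\hat\xi_i$.
>
> **Step 4 (Center).** Select replacement donors, compute the differences $D_{ir}^{(p)}$, and sum them by original donor.
>
> **Return** $\hat\beta$ and the matrix $\hat\Gamma$ in (6).

No model is refitted. Each chain is replayed with its saved parameters once per donor step and twice per matching coefficient.

## 5 Examples

In all three examples the imputation models are correctly specified, the usual posterior draws are used, and data are missing completely at random.

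### 5.1 Two incomplete normal variables

Let $Y_1,Y_2$ be independent standard normal variables. Both are observed with probability $\pi\in(0,1)$, and each is the only missing variable with probability $\alpha=(1-\pi)/2$. Initialize by sampling and run $T$ iterations of normal regression imputation. The analysis estimates the slope of $Y_2$ on $Y_1$. Put $\varrho=\alpha/(\pi+\alpha)$.

**Proposition 1.** *For every $m$,*
$$
V_m\ge\frac{(1-\varrho^{2T})^2}{\pi},\qquad
n\hat\Gamma_{\text{RW-MICE}}\to_p\pi(1+2\varrho)^2+2\alpha\varrho^2+\frac{2\alpha(1+2\varrho)}{m}.
$$

For $\pi=1/3$ and $T=5$, the true variance exceeds $2.99$, while the RW-MICE limit is $3/2+4/(3m)$. The nominal 95% interval then has limiting coverage below 85% for every $m\ge20$. The RW-MICE limit never exceeds 9, so small $\pi$ and large $T$ make the coverage arbitrarily close to zero.

### 5.2 A mean after PMM

Let $Y=X+\varepsilon$, with $X\sim N(0,1)$ and $\varepsilon\sim N(0,\sigma^2)$ independent. Observe $Y$ with probability $\pi\in(0,1)$, impute it by PMM on $(1,X)$ with pool size $k$, and estimate its mean.

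**Proposition 2.** *For every $m$ and $k$,*
$$
V_m=1+\frac{\sigma^2}{\pi}\Big\{1+\frac{(1-\pi)^2}{2k}+\frac{1-\pi}{m}\Big\},\qquad
n\hat\Gamma_{\text{RW-PMM}}\ge\frac1\pi+o_p(1).
$$

With $\sigma^2=\pi$ small, RW-PMM overstates the variance by an arbitrarily large factor. The cause is the nonzero conditional mean of the donor sums, which YDW note as a source of approximation error.

### 5.3 A bounded predictor

**Proposition 3.** *If $X$ in Section 5.2 is instead uniform on $(0,1)$, then for fixed $m$ and $k$, $\sqrt n(\hat\beta-EY)$ has no normal limit.*

Here (A3a) fails, and a coefficient draw can send order $\sqrt n$ recipients to the same $k$ extreme donors. Some restriction of this kind is therefore necessary in Theorem 1.

## 6 Discussion

The RW approach extends to chained equations once the scores from all iterations are propagated to the analysis. It extends to PMM once the scores credited to donors are centered. Adding the variance of the parameter draws makes the estimator consistent for every $m$.

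The result has limits. As in YDW, the matching predictors are fully observed. Each PMM variable is imputed once per chain, before the parametric steps, so chains that match on imputed predictors remain open. Condition (A3a) excludes bounded predictions, including those in YDW's first PMM benchmark. The number of iterations is fixed as $n$ grows. The matrix (5) need not be positive semidefinite in a finite sample, although replacing negative eigenvalues by zero preserves consistency. We have not studied finite-sample performance by simulation.

## Appendix A. Variance derivations

### A.1 Imputation with fixed parameters

In this subsection all parameters are held at a deterministic value $\vartheta_n\to\vartheta^*$, and donors come from the sample. Let $\omega_i$ contain $O_i$ and all random numbers used for record $i$. At a PMM step, the recipient draws a uniform rank in $\{1,\dots,k_r\}$. At a sampling step, it reads a list of independent uniform labels and takes the first donor. The $\omega_i$ are independent. If there are too few donors, which is exponentially unlikely, impute zero.

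Call $h$ *admissible* if $h=\sum_ph^{(p)}(\vartheta,O,e,y^{(p)})$, with every term bounded by a fixed polynomial in $|O|+|e|+|y|$. Let $h_i$ be its value for record $i$ with the actual donors. Define $\Omega(h)$ and $\hat\Omega(h)$ as in (4) and (5), with $h$ in place of $\xi$ throughout.

Write $X_n\prec c_n$ if $P(|X_n|>n^\epsilon c_n)=O(n^{-D})$ for all $\epsilon,D>0$. We use this notation for nonrandom $X_n$ too. All variables below have moments that grow at most polynomially in $n$, so the exceptional events can be ignored when taking expectations.

**Lemma 1.** *Let $h$ be admissible.*

*(i) We have $|Eh_1-E_{\vartheta_n}h|\prec n^{-1}$ and $\operatorname{Var}(\sum_ih_i)\prec1+nE|h_1|^2$. Here $h$ may depend on $n$.*

*(ii) Suppose that $h$ has the continuity property in (A1), that $E_{\vartheta^*}h=0$, and that $\vartheta_n=\vartheta^*+u/\sqrt n$. For Lebesgue-almost every $u$,*
$$
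n^{-1/2}\sum_i(h_i-E_{\vartheta_n}h)\to_dN\{0,\Omega(h)\},\qquad\hat\Omega(h)\to_p\Omega(h).
$$

It suffices to prove the lemma for scalar $h$.

**Windows and locality.** Put $\rho=(\log n)^2/n$. The *donor probability* of an interval $I$ is $P(\delta_r=1,a_r\in I)$. At a PMM step, the *window* $W$ of a match is the interval centered at its target with donor probability $\rho$. At a sampling step, it is the first $\lceil(\log n)^2\rceil$ labels of the list. Replacement matches have windows too.

By binomial tail bounds, all windows contain at least $\log n$ donors, except with probability $O(n^{-D})$ for every $D$. Each match is then determined by the donors in its window.

The targets whose windows contain a given point $a$ lie in an interval of donor probability at most $2\rho$, because such a window contains the segment from its target to $a$. By Hölder's inequality and (A3a), any interval $I$ of donor probability $O(\rho)$ satisfies
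$$
P(x_r^\top\theta'_n\in I)\prec n^{-1}\quad\text{whenever }\theta_n'\to\theta_r^*.\tag{7}
$$

We will attach to each label a bounded number of copies of its input. Each copy has the original marginal law, and different labels remain independent. Link two labels if a copy of one lies in a window of a copy of the other. Given the inputs at one label, its links to other labels are independent with probabilities $\prec n^{-1}$, apart from those in its own lists. Hence the maximum degree is $\prec1$. The moment conditions give $\max_i|h_i|\prec1$.

Call $X$ a *local sum* if it is a sum over labels of terms $\prec1$, each determined by the inputs within a bounded graph distance. Let $X^j$ be its value when the input at $j$ is replaced by an independent copy. Then $|X-X^j|\prec1$. The Efron–Stein inequality, $\operatorname{Var}X\le\frac12\sum_jE(X-X^j)^2$, gives
$$
\operatorname{Var}X\prec n.\tag{8}
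$$
For $X=\sum_ih_i$, only the terms at $j$ and its neighbors change. By Cauchy–Schwarz, $(X-X^j)^2$ is at most a factor $\prec1$ times the sum of the squares of these terms before and after the change. Summing over $j$ proves the variance bound in (i).

**Window lengths.** Let $v_i$ be $n^{-1}$ plus the total length of the PMM windows of record $i$. We claim that
$$
Ev_i\prec n^{-1}.\tag{9}
$$
Partition the line into intervals of donor probability between $\rho$ and $2\rho$. By the moment conditions, the finite endpoints are $\prec1$, so the bounded intervals have total length $\prec1$. A target in a bounded interval $I$ has a window of length at most $2|I|$. A target in either unbounded interval has a window of length $\prec1$. Each interval contains the target with probability $\prec n^{-1}$ by (7). Summing over intervals proves (9).

We also need the following consequence of (7) and (A3c).

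> $(\ast)$ The probability that one copy of a given label has a link to a prescribed label at one step, and lies in a window of record $i$ at a different step, is $\prec v_i/n$, given the other records.

For two PMM steps, the first event has probability $\prec n^{-1}$ and the second has conditional probability at most $Cv_i$. If either step is a sampling step, the bound holds because list entries are uniform labels independent of the records.

**Decomposition by donor.** Let $h_r^{(p)}(\omega,y_1,\dots,y_r)$ be $h^{(p)}$ with the later donated values integrated out under $P_{\vartheta_n}$. Put $h_0=\sum_ph_0^{(p)}$. Then
$$
h_i=h_0(\omega_i)+\sum_{r,p}X_{ir}^{(p)},
$$
where $X_{ir}^{(p)}$ is $h_r^{(p)}-h_{r-1}^{(p)}$ evaluated at the actual donated values of record $i$. It is zero unless $i$ is a recipient at step $r$.

Let $y^{-j}$ denote the values that record $i$ would receive before step $r$ of chain $p$ if record $j$ were deleted. Define $\Psi_{j0}=h_0(\omega_j)-E_{\vartheta_n}h$ and, for $r\ge1$,
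$$
\Psi_{jr}=\sum_{(i,p):\,J_{ir}^{(p)}=j}\Big\{h_r^{(p)}(\omega_i,y^{-j},Y_{rj})-\int h_r^{(p)}(\omega_i,y^{-j},y)\,\nu_r(dy\mid a_{rj},\theta_r)\Big\}.
$$
Selection at step $r$ depends on record $j$ only through $\mathcal A_{rj}=(\delta_{rj},\delta_{rj}a_{rj})$. Taking $\mathcal A_{0j}$ to be trivial, we have exactly
$$
E(\Psi_{jr}\mid\omega_{-j},\mathcal A_{rj})=0.\tag{10}
$$

Each term in braces differs from $X_{ir}^{(p)}$ in two ways. First, it is centered at $a_{rj}$ instead of the target, which costs $\prec v_i$ by (A3b). Second, $j$ is deleted, which matters only if $j$ also lies in an earlier window of $i$. By $(\ast)$ and (9), the probability that any label does so is $\prec n^{-1}$. The total absolute difference therefore has expectation $\prec1$.

With $\Psi_j=\sum_{r\ge0}\Psi_{jr}$ and $M=\sum_j\Psi_j$, we obtain
$$
E\Big|\sum_i(h_i-E_{\vartheta_n}h)-M\Big|\prec1.\tag{11}
$$
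Since $EM=0$, this completes the proof of (i). Each difference is $\prec1$, so exchangeability also gives
$$
\Psi_1=\Psi_{10}+\sum_{(i,r,p):\,J_{ir}^{(p)}=1}X_{ir}^{(p)}+o_{L^2}(1).\tag{12}
$$

**Covariance between different donors.** Take $j\ne j'$ and $r\le r'$. Obtain $\Psi_{jr}'$ from $\Psi_{jr}$ by resampling $\omega_{j'}$ given $\mathcal A_{r'j'}$. Obtain $\Psi'_{j'r'}$ from $\Psi_{j'r'}$ by resampling $\omega_j$ given $\mathcal A_{rj}$. By (10), each of the three products involving a resampled factor has mean zero. Thus
$$
E(\Psi_{jr}\Psi_{j'r'})=E\{(\Psi_{jr}-\Psi'_{jr})(\Psi_{j'r'}-\Psi'_{j'r'})\}.
$$
The first factor is zero if $r=0$, so suppose that $r\ge1$.

If the second factor is nonzero, then $j'$ lies in a step-$r'$ window of some recipient $i'$ that equals $j$ or is linked to $j$. This holds for both copies of $j'$, since they share $\mathcal A_{r'j'}$.

If the first factor is also nonzero, then some copy of $j'$ is linked, at a step other than $r'$, to $j$ or to a recipient of $j$. Indeed, $\Psi_{jr}$ involves only steps up to $r\le r'$. When $r=r'$, its step-$r$ matches depend on $j'$ only through $\mathcal A_{r'j'}$, which is unchanged.

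So one copy of $j'$ lies in a window of $i'$ and is linked, at a different step, to a label within distance two of $i'$ in the graph without $j'$. There are $\prec1$ such labels. By $(\ast)$ and (9), this event has probability $\prec n^{-2}$ for each pair $(i',j')$. Each occurrence contributes $\prec1$ to the sum over $j$. Hence
$$
\operatorname{Var}M-nE\Psi_1^2\prec1.\tag{13}
$$

**Normal approximation.** Put $T=\sum_j\Psi_j(M-M^j)$. By (10), $ET=\operatorname{Var}M$. By (8), $\operatorname{Var}T\prec n$. Let $\varphi$ be the characteristic function of $M/\sqrt n$. Using (10) and a Taylor expansion,
$$
\begin{aligned}
\varphi'(t)&=\frac{\mathrm i}{\sqrt n}\sum_jE\big\{\Psi_j\big(e^{\mathrm itM/\sqrt n}-e^{\mathrm itM^j/\sqrt n}\big)\big\}\\
&=-\frac tnE\big(Te^{\mathrm itM/\sqrt n}\big)+o(1)
=-t\,\frac{\operatorname{Var}M}{n}\,\varphi(t)+o(1),
\end{aligned}
$$
uniformly for bounded $t$. By (11) and (13), the limit law in (ii) follows once $E\Psi_1^2\to\Omega(h)$. Since $n\hat\Omega(h)$ is a local sum, the second claim in (ii) follows once $E\hat\Omega(h)\to\Omega(h)$. It remains to compute these two limits.

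**Moments of donor use.** Let $N_j$ be the number of matches that select $j$. We show that $EN_1^q$ is bounded for every $q$. At a sampling step this follows from binomial moments.

At a PMM step, write $k=k_r$, let $F_1$ denote donor probability, and let $C_j$ be the set of targets whose pool contains $j$. Let $f_0$ and $f_1$ be the subdensities of recipients' targets and donors' predictions. Given all the $\mathcal A_{ri}$, the count from one chain is binomial with mean of order $n\int_{C_j}f_0$. By Jensen's inequality,
$$
\Big(n\int_{C_j}f_0\Big)^q\le\{nF_1(C_j)\}^{q-1}\,n\int_{C_j}f_0^qf_1^{1-q}.
$$
Each $t$ belongs to $k$ of the sets $C_j$, and these lie between the $2k$-th donors on either side of $t$. The donor probability of that interval, multiplied by $n$, has moments bounded uniformly in $t$. Summing over $j$ and using (A3a) gives $\sum_jEN_j^q=O(n)$. The same argument applies to replacement matches.

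By exchangeability, a donated value has $q$-th absolute moment at most $E(N_1|Y_{r1}|^q)$, which is bounded. Thus $h_i$, $X_{ir}^{(p)}$ and $D_{ir}^{(p)}$ have bounded moments. For a sum over the matches that select record 1,
$$
\Big(\sum|X|\Big)^q\le N_1^{2q-1}+\sum|X|^{2q}.
$$
The right side has bounded mean, again by exchangeability. All products in the two required expectations are therefore uniformly integrable.

**The neighborhood of one donor.** Let $u_r^{(p)}$ be the block of $u$ for $\theta_r^{(p)}$. By Fubini's theorem, for almost every $u$,
$$
x_r^\top(u_r^{(p)}-u_r^{(p')})\neq0\quad\text{almost surely, for all PMM steps }r\text{ and all }p\ne p'.\tag{14}
$$
Fix such a $u$ and condition on $\omega_1$. At each PMM step where record 1 is a donor, write $a=a_{r1}$. Consider the other donors with predictions within $O(1/n)$ of $a$, and the recipients in each chain with targets within $O(1/n)$ of $a$.

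A given record belongs to two of these groups with probability $o(1/n)$. This follows from (A3c) for different steps and from (14) for different chains. By (A3a) and the Poisson limit theorem, the groups, rescaled by $n$, converge to independent Poisson processes. Their rates are $f_1(a)$ for donors and $f_0(a)$ for recipients. The recipients carry independent records from the law given $\delta_r=0$ and $a_r=a$.

The set $C_1$ extends to the midpoints between $a$ and the $k_r$-th donor on each side. Hence $nf_1(a)|C_1|/k_r$ converges to the average $L_r$ of $2k_r$ standard exponential variables. The $L_r$ are independent of each other and of $\omega_1$, with
$$
EL_r=1,\qquad\operatorname{Var}L_r=1/(2k_r).
$$
Given the $L_r$, the numbers of recipients selecting record 1 at the different $(r,p)$ converge to independent Poisson variables with means $w_r(a)L_r$. The same holds at sampling steps with $L_r=1$.

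Given these finitely many recipients, three kinds of match remain relevant: record 1's own matches, each recipient's matches at other steps of the same chain, and the replacement matches. At each PMM step their targets are separated from each other, and from record 1's donor prediction, by distances of larger order than $1/n$. For the three kinds this follows from (14), (A3c) and the independent shifts $\upsilon$, respectively. The same Poisson limit shows that their donated values are asymptotically independent draws from the corresponding laws $\nu_r$, independent of the configuration above. At sampling steps the selected labels are distinct with probability tending to one, with the same conclusion.

By continuity of $h$ and uniform integrability, we may now compute moments in this limit. Attach to each match selecting record 1 either the mark $X_{ir}^{(p)}$ or the mark $D_{ir}^{(p)}$. For either choice, given $\omega_1$ and the $L_r$:

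- the sum of the marks has mean $\sum_rL_rb_r$;
- the sum of their products over ordered pairs of distinct matches has mean $(\sum_rL_rb_r)^2$;
- the marks are independent of $h_1$.

The subtraction in (5) removes exactly the squares of the individual marks. Therefore
$$
E\hat\Omega(h)\to Eh^2+2E\Big(h\sum_rb_r\Big)+E\Big(\sum_rL_rb_r\Big)^2=\Omega(h).
$$
In (12), the squares of the individual marks remain. By exchangeability and orthogonality of the increments in the population chain, their expected sum tends to $Eh^2-Eh_0^2$. Also $E(h_0b_r)=E(hb_r)$. Thus $E\Psi_1^2$ has the same limit $\Omega(h)$. This proves Lemma 1. ∎

### A.2 Fitted parameters: proof of Theorem 1

By (A2) and successive maximal couplings, we may assume that every parameter draw equals its fitted value plus $n^{-1/2}\zeta$. The vectors $\zeta$ are independent and normal, with covariances $Q_s$ or $\Sigma_r$.

The draws give every block of $\vartheta$ a bounded conditional density on the root-$n$ scale, except for the donors' coefficients $\hat\theta_r$. We give these a density by perturbing the data. The perturbation is used only in the proof.

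**Perturbing the observed responses.** Fix $c\in(0,1)$, let the $\varepsilon_r$ be independent standard normal vectors, and put $\chi(x)=x/(1+|x|)$. At each PMM step, add to every observed $Y_{rj}$ the amount
$$
c\,n^{-1/2}\,\chi(x_{rj})^\top\{P_n\delta_rx_r\chi(x_r)^\top\}^{-1}(P_n\delta_rx_rx_r^\top)\,\varepsilon_r .
$$
Call the new inputs $\omega^c$. Their least-squares coefficient is exactly $\hat\theta_r+cn^{-1/2}\varepsilon_r$, and their matching predictors are unchanged.

Outside an event of probability at most $Cc+o(1)$, all increments are at most $\epsilon_n=C\sqrt{c/n}$. They depend only on the predictors, the missingness indicators and the $\varepsilon_r$. A density $\mathsf p$ with location information $I$ satisfies
$$
\int\{\sqrt{\mathsf p(y-t)}-\sqrt{\mathsf p(y)}\}^2\,dy\le t^2I/4.
$$
Sum this bound over records, conditionally on everything except one PMM variable, and treat the PMM variables in turn. By (A4),
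$$
d_{\mathrm{TV}}(\omega^c,\omega)\le C\sqrt c+o(1).\tag{15}
$$
It therefore suffices to analyze the procedure applied to $\omega^c$, letting $n\to\infty$ and then $c\to0$. Call a quantity *negligible* if it tends to zero in probability in this order of limits.

**A reference experiment.** Let $h$ stack all $d_r$ and all $g_s^{(p)}$, $s\le S+1$. Let $F(u)=n^{-1/2}\sum_ih_i$, computed from the unperturbed inputs with parameters $\vartheta^*+u/\sqrt n$. By Lemma 1 and (A2), for almost every $u$,
$$
F(u)\to_d\mathbb G+Ku,\qquad\mathbb G\sim N\{0,\Omega(h)\},\qquad K=\partial E_\vartheta h/\partial\vartheta^\top\big|_{\vartheta^*}.
$$
In the reference experiment, generate $u$ from $\omega$ successively by
$$
u_r=\sqrt n(\hat\theta_r-\theta_r^*)+c\,\varepsilon_r,\qquad
u_r^{(p)}=u_r+\zeta_r^{(p)},\qquad
u_s^{(p)}=H_s^{-1}F_s^{(p)}(u)+\zeta_s^{(p)}.\tag{16}
$$
Here the index $r$ refers to PMM steps and $s$ to parametric steps. This is well defined because $F_s^{(p)}$ involves only earlier blocks of $u$.

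Given $\omega$, the density $\pi_n(u)$ of $u$ is a product of normal densities. It is bounded by a constant depending on $c$. For bounded continuous $\Phi$ with compact support in its first argument,
$$
E_{\mathrm{ref}}\,\Phi\{u,F(u)\}=\int E\big[\Phi\{u,F(u)\}\,\pi_n(u)\big]\,du .
$$
At fixed $u$, we have $\sqrt n(\hat\theta_r-\theta_r^*)=F_r+o_p(1)$. So $\pi_n(u)$ is, up to $o_p(1)$, a bounded continuous function of $F(u)$.

By dominated convergence, the integral tends to the corresponding expectation for the system (16) with $F(u)$ replaced by $\mathbb G+Ku$ and $\sqrt n(\hat\theta_r-\theta_r^*)$ by $\mathbb G_r$. In that system $\mathbb G$, $\varepsilon$ and $\zeta$ are independent. Its law has total mass one. Hence $u$ is tight, and $(u,F(u))$ converges weakly to this law.

Tightness and the density bound also give a transfer principle.

> (T) If a statistic tends to zero in probability for almost every fixed $u$, then it tends to zero in probability in the reference experiment.

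**Effect of the perturbation.** At fixed $u$, the perturbation changes no match. Apply Lemma 1(i) to $\Delta_{\epsilon_n}$ in each chain. By (A4), its mean is at most $C\sqrt{c/n}+o(n^{-1/2})$. Since it is $\prec1$, its second moment is $\prec n^{-1/2}$. The variance of its sum is therefore $\prec n^{1/2}$, and
$$
n^{-1/2}\sum_i\Delta_{\epsilon_n,i}\le C\sqrt c+o_p(1),\tag{17}
$$
with $C$ independent of $u$ and $c$. By (T), this also holds in the reference experiment. There, replacing $\omega$ by $\omega^c$ changes every $F_s^{(p)}$ by a negligible amount.

**Comparison with the actual procedure.** Run the procedure on $\omega^c$, and let $u$ be its rescaled parameter vector. In both experiments, $\omega^c$ is the same function of $(\omega,u)$. We claim that the two laws of $(\omega,u)$ are at negligible total variation distance.

The PMM blocks are generated identically. Suppose that the claim holds for the blocks before step $s$. In the reference experiment, Lemma 1, (T) and (17) give three facts about averages computed from $\omega^c$:

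- $\sqrt nP_ng_s(\psi_s^*)$ differs negligibly from the tight sequence $F_s^{(p)}(u)$;
- the average derivative at $\psi_s^*$ tends to $-H_s$;
- the average polynomial bound on the second derivative is $O_p(1)$.

These facts concern only $\omega$ and earlier blocks. By the induction hypothesis they hold for the actual procedure, up to negligible errors. The inverse function theorem then gives a locally unique root, and
$$
\sqrt n(\hat\psi_s^{(p)}-\psi_s^*)-H_s^{-1}F_s^{(p)}(u)\quad\text{is negligible.}\tag{18}
$$
The two conditional laws of $u_s^{(p)}$ are thus normal, with the same nonsingular covariance and negligibly different means. This proves the claim by induction. The same argument gives (18) for $s=S+1$.

**The limiting covariance.** Let $c\to0$ in the limiting linear system, and write $z_s^{(p)}$ for the limit of $\sqrt n(\hat\psi_s^{(p)}-\psi_s^*)$. Then
$$
H_sz_s^{(p)}=\mathbb G_s^{(p)}+(Ku)_s^{(p)},\quad
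u_s^{(p)}=z_s^{(p)}+\zeta_s^{(p)},\quad
u_r=\mathbb G_r,\quad u_r^{(p)}=\mathbb G_r+\zeta_r^{(p)}.
$$
Multiply the first equation by $A_s$ and sum over $s\le S+1$. The sum of the terms involving $K$ is the derivative of $E_\vartheta\eta^{(p)}$ in direction $u$. It equals
$$
\sum_{s\le S}\kappa_s(z_s^{(p)}+\zeta_s^{(p)})+\sum_r(\gamma_r\mathbb G_r+\lambda_r\zeta_r^{(p)}).
$$
Because $A_sH_s=\kappa_s$, all $z_s^{(p)}$ with $s\le S$ cancel. This leaves
$$
z_{S+1}^{(p)}=\sum_{s\le S+1}A_s\mathbb G_s^{(p)}+\sum_r\gamma_r\mathbb G_r+\sum_{s\le S}\kappa_s\zeta_s^{(p)}+\sum_r\lambda_r\zeta_r^{(p)}.
$$
After averaging over $p$, the terms in $\mathbb G$ have covariance $\Omega(\xi)$, by bilinearity of (4). The independent draws supply the rest of $V_m$. With (15), this proves the limit law.

**Consistency of the variance estimator.** By (15), the comparison above and (T), it suffices to establish convergence at almost every fixed $u$. We must allow for perturbations of size $\epsilon_n$ and for fitted values within $O_p(n^{-1/2})$ of their limits.

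By (17) and the derivative bounds in (A1), removing these two effects changes the record-level terms by $O_p(n^{-1/2})$ in average absolute value. The same holds with replacement donors, whose targets correspond to slightly shifted intercepts. All terms and degrees are $\prec1$. So the averages of products in (2) and (5) change by $o_p(1)$.

Lemma 1(i) and continuity now give $\hat H_s\to_pH_s$ and convergence of the score cross-moments. Backward induction gives $\hat\kappa_s\to_p\kappa_s$ and $\hat A_s\to_pA_s$.

Lemma 1(i) and the argument for (17) also apply when a matching coefficient is moved by $n^{-1/4}$. In a difference quotient, each average of $g_s$ therefore differs from its population mean by $O_p(n^{-1/2+\epsilon})$ for every $\epsilon>0$. Dividing by $n^{-1/4}$ and using (A2) gives $\hat\gamma_r\to_p\gamma_r$ and $\hat\lambda_r\to_p\lambda_r$.

Finally, up to the changes just bounded, $\hat\xi$ is a linear combination of the components of $h$ whose coefficients converge to those of $\xi$. Bilinearity of (5) and Lemma 1(ii) give $\hat\Omega(\hat\xi)\to_p\Omega(\xi)$. Hence $n\hat\Gamma\to_pV_m$. ∎

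### A.3 Calculations for the examples

**Proof of Proposition 1.** In the population chain, every imputed value is a fresh standard normal variable. The slope coordinate of $U$ is $Y_1Y_2$. This product is uncorrelated with the intercept and variance scores, so only slope coordinates enter (2).

At a step imputing $Y_r$, the slope coordinate of $g_s$ is $\delta_rY_1Y_2$, and $H_s=\pi+\alpha$. A value drawn at step $s$ enters $g_{s+1}$, with cross-moment $\alpha$. It enters no other estimating function, except that the value drawn at step $S-1$ also enters $U$. With $S=2T$, this gives
$$
A_{S+1}=1,\qquad A_S=\varrho,\qquad A_s=(1+\varrho)\varrho^{S-s}\quad(s<S).
$$
Their sum is $(1+\varrho)(1-\varrho^S)/(1-\varrho)=(1-\varrho^{2T})/\pi$.

An initial value enters only through a product with an independent centered variable, so $b_r=0$. Also $E(\xi\mid O)=\delta_1\delta_2Y_1Y_2\sum_sA_s$. The bound on $V_m$ follows from $V_m\ge\operatorname{Var}E(\xi\mid O)$.

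For RW-MICE, $\hat\kappa\to_p(\alpha,\alpha)$ on the two slopes and tends to zero on the other coordinates. Thus $\hat\kappa d^{(p)}$ converges in empirical mean square to $\varrho(\delta_1+\delta_2)Y_1^{(p)}Y_2^{(p)}$. In the first term of (1), complete records contribute $\pi(1+2\varrho)^2$ and incomplete records contribute $2\alpha(1+\varrho)^2/m$. The second term contributes $2\alpha\varrho^2(1-1/m)$. Adding these gives the stated limit. ∎

**Proof of Proposition 2.** Write $\theta=(\theta_0,\theta_1)$ for the intercept and slope. Then
$$
E_\vartheta\eta^{(p)}=(1-\pi)(\theta_0^{(p)}-\theta_0)/\theta_1.
$$
Hence $\gamma=0$ and $\lambda=(1-\pi,0)$. Also $\Sigma=\sigma^2I/\pi$ and $b=\delta(1-\pi)\varepsilon/\pi$. Thus
$$
\operatorname{Var}(\xi+b)=1+\frac{\sigma^2}{\pi}+\frac{(1-\pi)\sigma^2}{m},\qquad
Eb^2=\lambda\Sigma\lambda^\top=\frac{(1-\pi)^2\sigma^2}{\pi},
$$
which gives $V_m$.

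Let $\tilde U$ be the donor sums of RW-PMM, averaged over chains and divided by $\hat\tau$. By (1), whatever the value of $\hat\kappa$,
$$
n\hat\Gamma_{\text{RW-PMM}}\ge\inf_vP_n(\tilde U+v^\top\bar d)^2.
$$
The coordinates of $\bar d$ span $\delta(1,X)$ times the fitted residual. Let $z$ be the residual of $\delta X$ after sample projection on these coordinates. The projection coefficients tend to zero, so $P_n(z-\delta X)^2\to_p0$ and $P_nz^2\to_p\pi$.

The moment bounds on donor use and the bound (9) transfer to fitted coefficients as in A.2. The first give $P_n\tilde U^2=O_p(1)$. The second shows that a recipient's predictor and its donor's predictor differ by $o_p(1)$ in empirical mean square. Therefore $P_n(\tilde U\delta X)\to_pE(XY)=1$.

Since $z$ is orthogonal to $\bar d$, Cauchy–Schwarz bounds the infimum below by $(P_n\tilde Uz)^2/P_nz^2$. This tends to $1/\pi$. ∎

**Proof of Proposition 3.** Put $\zeta^{(p)}=\sqrt n(\theta^{(p)}-\hat\theta)/\hat\theta_1$. Recipient $i$ is matched to the donors whose predictors are nearest to
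$$
X_i+n^{-1/2}(\zeta_0^{(p)}+\zeta_1^{(p)}X_i).
$$
Up to $o(1)$ in total variation, the $\zeta^{(p)}$ are nondegenerate normal vectors independent of the data. The matches are then independent of the residuals.

Given the predictors, the missingness indicators and the matches, $\sqrt n\hat\beta$ is normal with variance $\sigma^2n^{-1}\sum_j\delta_j(1+N_j/m)^2$. If $\zeta_0^{(1)}<0$, then $\{(1-\pi)|\zeta_0^{(1)}|+o_p(1)\}\sqrt n$ recipients in chain 1 fall to the left of zero. All of them use the $k$ leftmost donors. The conditional variance is then at least
$$
\frac{\sigma^2(1-\pi)^2(\zeta_0^{(1)})^2}{km^2}+o_p(1).
$$
For $t\ge1$, restrict to the event $\zeta_0^{(1)}<-\sqrt t$. A normal variable is least likely to leave a symmetric interval when it is centered. Hence, for a standard normal $Z$,
$$
\liminf_nP\{\sqrt n|\hat\beta-EY|>t\}\ge P(\zeta_0^{(1)}<-\sqrt t)\,P(|Z|>C\sqrt t)\ge e^{-C't}.
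$$
No normal distribution has such tails. ∎
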